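# A SHORT PROOF OF ROSENBLUM'S THEOREM ON ELLIPSOIDS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Rosenblum's theorem on the nearest point of an ellipsoid. That theorem grew out of a result of Davis [2]:

*Let $M>0$, $k_j>0$ and $\sum k_j^{-1}<\infty$, and let $h\in l^2$ satisfy $\sum k_j|h_j|^2>M^2$. Among the sequences $a\in l^2$ with $\sum k_j|a_j|^2\le M^2$, exactly one is nearest to $h$. Its terms are $h_j/(1+\lambda k_j)$, where $\lambda$ is the only positive number with $\sum k_j(1+\lambda k_j)^{-2}|h_j|^2=M^2$.*

Davis used Lagrange multipliers in finite dimensions and then passed to the limit. Rosenblum [9, Theorem 1] replaced the weights by an operator.

**Theorem 1** (Rosenblum). *Let $A$ be a closed, densely defined linear operator in a real or complex Hilbert space $\mathcal H$. Let $h\in\mathcal H$ and $M>0$, and put*
$$E=\{a\in\mathcal D(A):\|Aa\|\le M\}.$$
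*Exactly one element $e$ of $E$ attains*
$$\inf\{\|h-a\|:a\in E\},\tag{$\alpha$}$$
*and $e=h$ precisely when $h\in E$. If $h\notin E$, the equation*
$$\|A(I+\lambda A^*A)^{-1}h\|=M\tag{1}$$
*has exactly one positive root $\lambda$, and $e=(I+\lambda A^*A)^{-1}h$.*

Davis' result is the case in which $A$ multiplies the $j$th coordinate by $k_j^{1/2}$.

The usual arguments treat the point $e$ and the number $\lambda$ separately. Rosenblum proves by weak compactness that $E$ is closed, and so obtains $e$. He then constructs $\lambda$ from two families of perturbations inside $E$, and reaches (1) through the monotonicity in $\lambda$ of two functions of $A^*A$. A general multiplier theorem [6] can shorten this, but the existence of $e$ must still be proved first. Regularization theory works in the opposite order (compare [4], [7]). One solves a penalized problem for every $\lambda$ and shows that the left side of (1) is continuous and strictly decreasing. One then finds its limits at $0$ and $\infty$, usually by the spectral theorem, and applies the intermediate value theorem.

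We obtain $e$ and $\lambda$ together from one problem with no norm constraint:
$$\inf\{\Phi(y):y\in\mathcal D(A^*)\},\qquad \Phi(y)=\|h-A^*y\|^2+2M\|y\|.\tag{$\beta$}$$
If $y$ is a minimizer, then $e=h-A^*y$ and, when $h\notin E$, $\lambda=\|y\|/M$. We need not show beforehand that $E$ is closed, and we never study (1) as a function of $\lambda$. No weak compactness, spectral theory, multiplier theorem or duality theorem is used, and the real and complex cases have the same proof.

The device is borrowed. Up to normalization, $(\beta)$ is the Fenchel dual of $(\alpha)$. Dual functionals with an unsquared norm were used in approximate controllability by Lions [5] and by Fabre, Puel and Zuazua [3]. The closest work is that of Bourgeois and Dardé [1], who use a dual problem of this kind to compute the solution selected by Morozov's discrepancy principle. What is offered here is the observation that a direct treatment of $(\beta)$ proves all of Theorem 1, for unbounded $A$, in a few elementary steps.

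The proof takes two lemmas, both under the hypotheses of Theorem 1. From operator theory it needs only the standard fact [8] that $A^*$ is closed and densely defined and $A^{**}=A$. For $\lambda>0$ the operator $I+\lambda A^*A$ is injective, since $\langle (I+\lambda A^*A)a,a\rangle\ge\|a\|^2$. It is also surjective [8], so (1) makes sense for every $\lambda>0$, but the argument does not depend on this.

**Lemma 1.** *The infimum in $(\beta)$ is attained.*

**Proof.** Call the infimum $m$, and let $\Phi(y_n)\to m$. By the parallelogram law,
$$\tfrac12\|A^*y_n-A^*y_k\|^2+2M\bigl(\|y_n\|+\|y_k\|-\|y_n+y_k\|\bigr)=\Phi(y_n)+\Phi(y_k)-2\Phi\Bigl(\frac{y_n+y_k}{2}\Bigr).$$
The right side is at most $\Phi(y_n)+\Phi(y_k)-2m$, so the two nonnegative terms on the left tend to $0$ as $n,k\to\infty$. The first shows that $A^*y_n$ converges. Since $\Phi(y_n)$ converges, $\|y_n\|$ then has a limit $s$. The second term now gives $\|y_n+y_k\|\to2s$, whence
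$$\|y_n-y_k\|^2=2\|y_n\|^2+2\|y_k\|^2-\|y_n+y_k\|^2\to0.$$
Thus $y_n$ converges to some $y$. As $A^*$ is closed, $y\in\mathcal D(A^*)$ and $\Phi(y)=m$. ∎

The next lemma has a geometric meaning. The set $E$ lies in the half-space $\operatorname{Re}\langle a,A^*y\rangle\le M\|y\|$. When $y$ is a nonzero minimizer, the boundary of this half-space touches $E$ at the foot of the perpendicular from $h$.

**Lemma 2.** *If $y$ minimizes $\Phi$ and $e=h-A^*y$, then*
$$e\in E,\qquad \operatorname{Re}\langle Ae,y\rangle\ge M\|y\|.\tag{2}$$

**Proof.** For $z\in\mathcal D(A^*)$ and $0<t<1$, the inequality $\Phi(y)\le\Phi(y+tz)$ reads
$$\operatorname{Re}\langle e,A^*z\rangle\le\frac t2\|A^*z\|^2+M\,\frac{\|y+tz\|-\|y\|}{t}.$$
The last quotient is at most $\|z\|$. Letting $t\to0$, and multiplying $z$ by a scalar of modulus one, we get $|\langle e,A^*z\rangle|\le M\|z\|$ for all $z\in\mathcal D(A^*)$. Hence $e\in\mathcal D(A^{**})=\mathcal D(A)$ and $\|Ae\|\le M$.

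For $z=-y$ the quotient equals $-\|y\|$, and letting $t\to0$ gives the inequality in (2). ∎

**Proof of Theorem 1.** Take any decomposition $h=e+A^*y$ satisfying (2); the lemmas provide one. For $a\in E$,
$$\|h-a\|^2-\|h-e\|^2-\|e-a\|^2=2\operatorname{Re}\langle Ae,y\rangle-2\operatorname{Re}\langle Aa,y\rangle\ge0,\tag{3}$$
because $\operatorname{Re}\langle Aa,y\rangle\le M\|y\|$. So $e$ is the unique point of $E$ nearest to $h$. In particular, $e=h$ precisely when $h\in E$.

Let $h\notin E$. Then $y\ne0$, and
$$M\|y\|\le\operatorname{Re}\langle Ae,y\rangle\le\|Ae\|\,\|y\|\le M\|y\|.$$
Equality holds throughout, so $\|Ae\|=M$ and $y=\lambda Ae$ with $\lambda=\|y\|/M>0$. Therefore $Ae\in\mathcal D(A^*)$ and $h=e+\lambda A^*Ae$. This proves the formula for $e$ and shows that $\lambda$ solves (1).

If $\mu$ is any positive root of (1), put $e'=(I+\mu A^*A)^{-1}h$. The decomposition $h=e'+A^*(\mu Ae')$ also satisfies (2), so $e'=e$ by (3). Thus $\mu A^*Ae=h-e=\lambda A^*Ae$, and since $h\ne e$, we have $\mu=\lambda$. ∎

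The argument also relates the values of the two problems.

**Corollary.** *Under the hypotheses of Theorem 1, $\|h-e\|^2=\|h\|^2-\min\Phi$.*

**Proof.** Let $y$ minimize $\Phi$. By (2) and the Schwarz inequality, $\operatorname{Re}\langle e,A^*y\rangle=M\|y\|$. Hence
$$\|h\|^2=\|e+A^*y\|^2=\|e\|^2+2M\|y\|+\|A^*y\|^2=\Phi(y)+\|h-e\|^2.\qquad∎$$

Rosenblum derives the other two theorems of [9], on approximation by elements $Bb$ with $\|b\|\le M$, from Theorem 1. Those deductions apply unchanged.
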